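# Covert Entanglement Generation Without Secrecy Codes: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimelfeld, Bash, and Pereg stated a single-letter formula for the covert entanglement-generation capacity of a qubit-input channel under the usual support conditions. We give a short proof that their rate is achievable for every such channel. We also prove that it is optimal among isometric encoders whose average input letter is diagonal, a class that contains their codes. For unrestricted encoders, their converse is false, and we give two counterexamples. Our argument yields a corrected formula for the capacity over all isometric encoders. This formula holds for unrestricted encoders when the channel is degradable or anti-degradable. The proof rests on one entropy identity and one decoupling estimate, both derived here.

## I. Introduction

A covert transmission must look, to an observing warden, like no transmission at all. This requirement typically limits $n$ channel uses to order $\sqrt n$ bits, over both classical channels [2]–[4] and classical-quantum channels [5], [6]. Anderson et al. [7] obtained this scaling for qubits with the help of a secret key.

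Kimelfeld, Bash, and Pereg [1] consider entanglement generation without a key, against a warden who holds the channel's environment. Let $\sigma_x$ and $\omega_x$ be the outputs of the receiver and the warden for the input $|x\rangle$, $x\in\{0,1\}$, where $|0\rangle$ is the idle input. Their main theorem [1, Th. 5] states that, under the support conditions (5) below, the capacity $C_{\rm EG}$ equals

$$
\frac{[\Delta]_+}{\sqrt{\tfrac12\chi^2(\omega_1\|\omega_0)}},
\qquad\text{where }\ \Delta\equiv D(\sigma_1\|\sigma_0)-D(\omega_1\|\omega_0). \tag{1}
$$

Their proof, the only one we know of, first builds a covert secrecy code by packing, resolvability, derandomization, and expurgation. It then makes this code coherent following Devetak [8], converts a GHZ state to bipartite entanglement, and removes the classical communication used in the conversion.

We work with the quantum code directly. One estimate shows that Alice's reference and the warden's output are close to a prescribed product state. The product form gives reliability, and the warden's factor gives covertness. One entropy identity then identifies the rate in both the direct part and the converse.

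**The theorem cannot be proved as stated, because its converse is false for unrestricted encoders.** Under the channel assumptions of [1], we establish the following.

- The rate (1) is always achievable. It is the exact capacity for isometric encoders with a diagonal average input letter.
- For general isometric encoders, $\chi^2$ must be minimized over an off-diagonal input coefficient. This can change the capacity from finite to infinite.
- Non-isometric encoders give no further gain on degradable or anti-degradable channels. On some other channels, they achieve a positive rate although $\Delta=0$.

The ingredients of our decoupling estimate are known. It combines the decoupling approach [9] with a random measurement [10], the operator Jensen step of Berta, Cheng, and Yao [11], Hayashi's pinching argument [12], and an encoder obtained from Uhlmann's theorem as in [13]. A sharper and more general decoupling bound appears in [11]. Weakly entangled inputs were used for covert communication in [14]. Differences of relative entropies arise as capacities per unit cost in [15], and an analogue of our identity, at a full-rank stationary input, is [16, Eq. (16)]. Our contributions are the direct argument at the square-root scale, the corrected formula, and the counterexamples.

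Section II collects standard facts. Section III presents the model, the results, and the first counterexample. Section IV contains the whole proof of the capacity theorem, and Section V concludes. The second counterexample is in the Supplementary Material.

## II. Basic Definitions

All spaces are finite-dimensional, and logarithms are natural. We write $\pi$ for a maximally mixed state, $\Phi$ for a maximally entangled state, $h$ for the binary entropy, and $[t]_+=\max(t,0)$. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. Identity factors are often omitted.

For an invertible state $\omega$ with eigenvalues $\lambda_i$, define a Euclidean norm on Hermitian operators by

$$
\|X\|_\omega^2=\sum_{i,j}\frac{\log\lambda_i-\log\lambda_j}{\lambda_i-\lambda_j}\,|X_{ij}|^2 .
$$

The entries are taken in an eigenbasis of $\omega$, and the quotient means $1/\lambda_i$ when $\lambda_i=\lambda_j$. This is the Hessian of the relative entropy. For traceless $X\to0$,

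$$
D(\omega+X\|\omega)=\tfrac12\|X\|_\omega^2+O(\|X\|_\omega^3). \tag{2}
$$

As in [1], $\chi^2(\rho\|\omega)=\|\rho-\omega\|_\omega^2$.

We use the following textbook facts [17], [18].

1. *Schmidt decomposition.* For a pure state $\psi_{XY}$ and any function $f$,
$$
f(\psi_X)|\psi\rangle=f(\psi_Y)|\psi\rangle. \tag{3}
$$

2. *Purified distance.* The metric $P=\sqrt{1-F}$ does not increase under channels, and $\frac12\|\rho-\sigma\|_1\le P(\rho,\sigma)\le\sqrt{D(\rho\|\sigma)}$.

3. *Uhlmann's theorem.* If $\phi_{XY}$ and $\xi_{XZ}$ are pure and $\dim Y\le\dim Z$, some isometry $Y\to Z$ takes $\phi$ to a state at purified distance $P(\phi_X,\xi_X)$ from $\xi$.

4. *Continuity.* Let $\omega$ be an invertible state in dimension $d$, and let $\eta=\frac12\|\rho-\rho'\|_1$. The Fannes–Audenaert and Hölder inequalities give
$$
\big|D(\rho\|\omega^{\otimes n})-D(\rho'\|\omega^{\otimes n})\big|
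\le n\eta\big(\log d+2\|\log\omega\|_\infty\big)+h(\eta). \tag{4}
$$

5. *Operator and entropy inequalities.* The logarithm is operator monotone and operator concave, and $x^{1+s}$ is operator convex for $0\le s\le1$. We also use data processing, subadditivity, convexity of $D$, and weak monotonicity, $H(X|Y)+H(X|Z)\ge0$.

## III. Covert Entanglement Generation

### A. Channel Model

An isometry $V:A\to BW$ maps Alice's qubit to the systems of Bob and the warden, Willie. The marginal channels are $\mathcal N_{A\to B}$ and $\mathcal N^c_{A\to W}$. Put $\sigma_x=\mathcal N(|x\rangle\langle x|)$ and $\omega_x=\mathcal N^c(|x\rangle\langle x|)$. The assumptions of [1] are

$$
\operatorname{supp}\sigma_1\subseteq\operatorname{supp}\sigma_0,\qquad
\operatorname{supp}\omega_1\subseteq\operatorname{supp}\omega_0,\qquad
\omega_1\ne\omega_0. \tag{5}
$$

The range of $V$ then lies in $\operatorname{supp}\sigma_0\otimes\operatorname{supp}\omega_0$. We restrict $B$ and $W$ accordingly, so that $\sigma_0$ and $\omega_0$ are invertible.

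The channel is *degradable* if $\mathcal N^c$ equals $\mathcal N$ followed by some channel, and *anti-degradable* if the reverse holds. The coherent information of an input $\rho$ on $A^n$ is $I_c(\rho)=H(B^n)-H(W^n)$.

For $z\in\mathbb C$, define

$$
G_z=|1\rangle\langle1|-|0\rangle\langle0|+z|0\rangle\langle1|+\bar z|1\rangle\langle0|,
\qquad
\kappa(z)=\|\mathcal N^c(G_z)\|_{\omega_0}^2 . \tag{6}
$$

Thus $\kappa(0)=\chi^2(\omega_1\|\omega_0)>0$. Let $\kappa_*=\min_z\kappa(z)$. The minimum exists because it is a squared distance from a point to a subspace.

### B. Coding Definitions

**Definition 1.** A $(T,n,\varepsilon,\delta)$-code consists of an encoding channel $M\to A^n$ and a decoding channel $B^n\to\widehat M$, with $\dim M=\dim\widehat M=T$. The state $\tau$ that results from encoding $\Phi_{RM}$, transmitting, and decoding must satisfy

$$
F(\tau_{R\widehat M},\Phi)\ge1-\varepsilon,\qquad D(\tau_{W^n}\|\omega_0^{\otimes n})\le\delta .
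$$

We call the code *isometric* if its encoder is an isometry. We call it *diagonal* if it is isometric and its average input letter $\bar\rho=\frac1n\sum_i\tau_{A_i}$ is diagonal in the basis $|0\rangle,|1\rangle$.

**Definition 2.** A rate $L>0$ is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, some $(T,n,\varepsilon,\delta)$-code has $\log T\ge L\sqrt{n\delta}$. The capacity $C_{\rm EG}$ is the supremum of the achievable rates, or zero if there are none. Restricting to isometric or diagonal codes defines $C^{\rm iso}_{\rm EG}$ and $C^{\rm diag}_{\rm EG}$.

Clearly, $C^{\rm diag}_{\rm EG}\le C^{\rm iso}_{\rm EG}\le C_{\rm EG}$.

### C. Capacity Theorem

**Theorem 1.** Every qubit-input channel that satisfies (5) has

$$
C^{\rm diag}_{\rm EG}=\frac{[\Delta]_+}{\sqrt{\tfrac12\chi^2(\omega_1\|\omega_0)}},
\qquad
C^{\rm iso}_{\rm EG}=\frac{[\Delta]_+}{\sqrt{\tfrac12\kappa_*}} . \tag{7}
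$$

When $\kappa_*=0$, the second expression means $\infty$ if $\Delta>0$, and $0$ otherwise. If the channel is degradable or anti-degradable, then $C_{\rm EG}=C^{\rm iso}_{\rm EG}$.

In particular, $C_{\rm EG}$ is always at least (1). The next theorem shows that both inequalities between the three capacities can be strict.

**Theorem 2.** Each of the following occurs for some qubit-input channel that satisfies (5):

(a) Expression (1) is finite, but $C^{\rm iso}_{\rm EG}=C_{\rm EG}=\infty$.

(b) Expression (1) and $C^{\rm iso}_{\rm EG}$ are both zero, but $C_{\rm EG}>0$.

Theorem 1 is proved in Section IV. Theorem 2(a) is proved in Subsection D below, and Theorem 2(b) in Section S.1.

**Remark 1.** The codes of [1] are diagonal for large $n$. Their encoders are isometries onto superpositions of classical codewords that have vanishing maximal error. No two such words differ in exactly one position, since $\sigma_0$ and $\sigma_1$ are not orthogonal. Hence every $\tau_{A_i}$ is diagonal.

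**Remark 2.** The converse in [1] turns an entanglement-generation code into a secrecy code, and then applies the converse for the classical-quantum channel $x\mapsto V|x\rangle\langle x|V^\dagger$. That converse covers codewords that are basis strings. The reduction, however, produces arbitrary quantum codewords.

### D. Examples

*1) Excitation channel.* The example in [1] is

$$
V|0\rangle=\sqrt{1-\gamma}\,|00\rangle+\sqrt\gamma\,|11\rangle,\qquad V|1\rangle=|10\rangle,\qquad 0<\gamma<1 .
$$

Here $\Delta=\log\frac{1-\gamma}{\gamma}$. The states $\omega_0,\omega_1$ are diagonal, while $\mathcal N^c(|0\rangle\langle1|)=\sqrt\gamma\,|1\rangle\langle0|$. Hence $\kappa(z)=\frac{\gamma}{1-\gamma}+c|z|^2$ for some $c>0$, and $\kappa_*=\kappa(0)$.

This channel is unitarily equivalent to amplitude damping, so it is degradable or anti-degradable [19]. Theorem 1 therefore confirms the capacity reported for it in [1], for unrestricted encoders.

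*2) Dephasing channel (proof of Theorem 2(a)).* Let $|u\rangle,|v\rangle$ be the orthonormal basis in which

$$
|0\rangle=\tfrac35|u\rangle+\tfrac45|v\rangle,\qquad |1\rangle=\tfrac45|u\rangle-\tfrac35|v\rangle .
$$

Take pure qubit states with $0<|\langle\xi_u|\xi_v\rangle|<1$, and set $V|u\rangle=|u\rangle|\xi_u\rangle$ and $V|v\rangle=|v\rangle|\xi_v\rangle$. Then

$$
\omega_0=\tfrac9{25}\xi_u+\tfrac{16}{25}\xi_v,\qquad
\omega_1=\tfrac{16}{25}\xi_u+\tfrac9{25}\xi_v .
$$

These states differ, and $\omega_0$ and $\sigma_0$ have rank two. Thus (5) holds and (1) is finite. On the other hand,

$$
\mathcal N^c(G_z)=\frac{7+24\operatorname{Re}z}{25}\,(\xi_u-\xi_v)
$$

vanishes at $z=-7/24$, so $\kappa_*=0$.

It remains to check that $\Delta>0$. The input $\rho=\frac9{25}|u\rangle\langle u|+\frac{16}{25}|v\rangle\langle v|$ has $\mathcal N(\rho)=\rho\ne\sigma_0$ and $\mathcal N^c(\rho)=\omega_0$. Moreover, $H(\rho)\ge H(\omega_0)$, because the entropy of a mixture of pure states is at most that of its weights. Lemma 3 below gives

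$$
\Delta\,\langle1|\rho|1\rangle=H(\rho)-H(\omega_0)+D(\rho\|\sigma_0)>0 .
$$

By Theorem 1, $C^{\rm iso}_{\rm EG}=\infty$. ∎

Here a useful mixed input gives Willie exactly his idle output. The corresponding exception to the square root law is familiar for classical inputs [3], [5], but (5) does not exclude it for a qubit input.

*3) Flagged mixtures.* Given isometries $V_i$ and probabilities $p_i$, let $V=\sum_i\sqrt{p_i}\,V_i\otimes|i\rangle|i\rangle$, where Bob and Willie each receive one flag. The outputs are block diagonal, so $\Delta$, $I_c(\rho)$, and $\kappa(z)$ are the averages of their values for the $V_i$.

For an equal mixture of the two channels above, with $\gamma<\frac12$, we obtain $\Delta>0$ and

$$
\kappa(z)=c_0+c_1|z|^2+c_2(7+24\operatorname{Re}z)^2,\qquad c_0,c_1,c_2>0 .
$$

Hence $0<\kappa_*<\kappa(0)$. Excluding the case $\kappa_*=0$ would therefore not restore (1).

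## IV. Proof of Theorem 1

### A. Analytic Tools

*1) Entropy identity.*

**Lemma 3.** For every state $\rho$ on $A^n$, with outputs $\rho_{B^n}$ and $\rho_{W^n}$,

$$
I_c(\rho)=\Delta\sum_{i=1}^n\langle1|\rho_{A_i}|1\rangle
+D(\rho_{W^n}\|\omega_0^{\otimes n})-D(\rho_{B^n}\|\sigma_0^{\otimes n}). \tag{8}
$$

*Proof.* Let $K=V^\dagger(\mathbb 1\otimes\log\omega_0-\log\sigma_0\otimes\mathbb 1)V$. By the definition of relative entropy, (8) holds with its first term replaced by $\sum_i\operatorname{Tr}[K\rho_{A_i}]$.

By (3), $K|0\rangle=0$. Since $K$ is Hermitian on a qubit, it is a multiple of $|1\rangle\langle1|$. The coefficient is $\operatorname{Tr}[\omega_1\log\omega_0]-\operatorname{Tr}[\sigma_1\log\sigma_0]$, which equals $\Delta$ because $H(\sigma_1)=H(\omega_1)$. ∎

*2) Decoupling.* In the next lemma, $V:A\to BW$ is any isometry with $\dim A\ge2$. For an input $\rho$ with outputs $\sigma$ and $\omega$, where $\omega$ is invertible, define

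$$
Q_s(\rho)=\operatorname{Tr}\big[V\rho V^\dagger(\sigma^s\otimes\omega^{-s})\big].
$$

This quantity is multiplicative under tensor products. At $s=0$, it has value $1$ and derivative $-I_c(\rho)$.

**Lemma 4.** Let $T\le\dim A$ and $0<s\le1$. Let $\nu$ be the number of distinct eigenvalues of $\omega$, and set

$$
\theta=s^{-1}(\nu T)^s\,Q_s(\rho).
$$

There exist an isometric encoder of dimension $T$ and a decoder such that

$$
F(\tau_{R\widehat M},\Phi)\ge1-4\theta,\qquad \tfrac12\|\tau_W-\omega\|_1\le2\sqrt\theta .
$$

*Proof.* **Random measurement.** Purify $\rho$ with a system $C=RJ$, where $\dim R=T$ and $\dim J=\dim A$, and put $d=\dim C$. Let $|\Psi\rangle_{CBW}$ be the state after $V$, and write $\psi=\Psi_{CW}$.

Apply a Haar-random unitary $U$ to $C$ and measure $J$. The outcome leaves a random pure state $\phi_{RA}$, whose distribution does not depend on $V$. Let $\mathcal P_U(X)=\sum_jP_jXP_j$, where $P_j=U^\dagger(\mathbb 1_R\otimes|j\rangle\langle j|)U$. Then

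$$
\mathbb E\,D(\phi_{RW}\|\pi_R\otimes\omega)
\le\mathbb E\,D(\mathcal P_U(\psi)\|\pi_C\otimes\omega)
=\mathbb E\operatorname{Tr}\psi\big[\log(d\,\mathcal P_U(\psi))-\log\omega\big]. \tag{9}
$$

The inequality drops the divergence of the outcome distribution from uniform. The equality holds because the bracket is block diagonal with respect to the $P_j$.

The map $\mathbb E\,\mathcal P_U$ fixes $\mathbb 1_C$ and commutes with unitary conjugations. By Schur's lemma, it multiplies traceless operators by a scalar $a$. Each $\mathcal P_U$ is a projection of rank $dT$ on the space of operators. Taking traces gives $1+a(d^2-1)=dT$, so $0\le a\le T/d$. Consequently,

$$
d\,\mathbb E\,\mathcal P_U(\psi)=ad\,\psi+(1-a)\,\mathbb 1_C\otimes\omega\le T\psi+\omega .
$$

By operator concavity and monotonicity of the logarithm, (9) is at most

$$
\operatorname{Tr}\psi\,\big[\log(\omega+T\psi)-\log\omega\big]. \tag{10}
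$$

(If $\mathcal P_U(\psi)$ is singular, first add $\eta\mathbb 1$ inside its logarithm, and then let $\eta\downarrow0$.)

**Pinching.** Let $\Pi_l$ be the spectral projections of $\omega$, and put

$$
S=\sum_{l=1}^\nu e^{2\pi il/\nu}\,\Pi_l,\qquad \hat\psi=\frac1\nu\sum_{k=0}^{\nu-1}S^k\psi S^{-k}.
$$

Then $\hat\psi$ commutes with $\omega$ and $S$, and $\psi\le\nu\hat\psi$. By operator monotonicity and $\log(1+x)\le x^s/s$, (10) is at most

$$
\operatorname{Tr}\psi\log(\mathbb 1+\nu T\hat\psi\,\omega^{-1})
\le\frac{(\nu T)^s}{s}\operatorname{Tr}[\hat\psi^{1+s}\omega^{-s}]
\le\frac{(\nu T)^s}{s}\operatorname{Tr}[\psi^{1+s}\omega^{-s}]=\theta .
$$

The second inequality is operator convexity of $x^{1+s}$. The final equality follows from $\psi^s|\Psi\rangle=\sigma^s|\Psi\rangle$, by (3). Thus

$$
\mathbb E\,D(\phi_{RW}\|\pi_R\otimes\omega)\le\theta. \tag{11}
$$

**Encoder and decoder.** By (11), some $\phi$ satisfies $P(\phi_{RW},\pi_R\otimes\omega)\le\sqrt\theta$. In particular, $P(\phi_R,\pi_R)\le\sqrt\theta$. Uhlmann's theorem gives an isometry $M\to A$ that takes $\Phi_{RM}$ to a state $\tau_{RA}$ within $\sqrt\theta$ of $\phi_{RA}$. Hence

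$$
P(\tau_{RW},\pi_R\otimes\omega)\le2\sqrt\theta ,
$$

which proves the claim about $\tau_W$.

The state $\pi_R\otimes\omega$ has a purification $\Phi_{R\widehat M}\otimes\xi_{WW'}$, with $W'$ as large as we wish. Uhlmann's theorem gives an isometry $B\to\widehat MW'$ that takes $\tau_{RBW}$ to within $2\sqrt\theta$ of it. Bob applies this isometry and discards $W'$. ∎

### B. Achievability Proof

Assume $\Delta>0$. Fix $z\in\mathbb C$ and $L>0$ with $L\sqrt{\kappa(z)/2}<\Delta$. Given $\delta>0$, choose $c>0$ and $\Delta'\in(0,\Delta)$ such that

$$
L\sqrt\delta<c\Delta',\qquad \tfrac12c^2\kappa(z)<\delta. \tag{12}
$$

*1) Input state.* The operator $\rho_\alpha=|0\rangle\langle0|+\alpha G_z$ is a state for $0\le\alpha\le(1+|z|^2)^{-1}$. Since $\sigma_0$ and $\omega_0$ are invertible, $q(\alpha,s)=Q_s(\rho_\alpha)$ is smooth near the origin.

The function $q$ equals $1$ on both axes: $q(\alpha,0)=1$ by definition, and $q(0,s)=1$ by (3). Furthermore, Lemma 3 and (2) give

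$$
\partial_sq(\alpha,0)=-I_c(\rho_\alpha)=-\alpha\Delta+O(\alpha^2).
$$

Thus $\partial_\alpha\partial_sq(0,0)=-\Delta$. Integrating the mixed derivative over $[0,\alpha]\times[0,s]$ yields

$$
q(\alpha,s)=1-\alpha s\big(\Delta+O(\alpha+s)\big). \tag{13}
$$

We may therefore fix $s\in(0,1]$ such that $q(\alpha,s)\le e^{-\alpha s\Delta'}$ for all sufficiently small $\alpha\ge0$.

*2) Reliability.* Set $\alpha=c/\sqrt n$ and $T=\lceil e^{L\sqrt{n\delta}}\rceil$. For large $n$, apply Lemma 4 to $V^{\otimes n}$ and $\rho_\alpha^{\otimes n}$. Counting types gives $\nu\le(n+1)^{\dim W}$. Hence, by (12),

$$
\theta\le s^{-1}(n+1)^{s\dim W}\,T^s\,e^{-sc\Delta'\sqrt n}=e^{-\Omega(\sqrt n)} ,
$$

and the fidelity tends to one.

*3) Covertness.* Willie's state is within $e^{-\Omega(\sqrt n)}$ of $\mathcal N^c(\rho_\alpha)^{\otimes n}$ in trace distance. By (4), (2), and (12),

$$
D(\tau_{W^n}\|\omega_0^{\otimes n})=nD(\mathcal N^c(\rho_\alpha)\|\omega_0)+o(1)\;\longrightarrow\;\tfrac12c^2\kappa(z)<\delta .
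$$

Thus $L$ is achievable with isometric codes. The choice $z=0$ proves the direct part of [1, Th. 5]. A minimizer of $\kappa$ gives the lower bound on $C^{\rm iso}_{\rm EG}$ in (7).

*4) Diagonal codes.* Take $z=0$, and let $Z=\operatorname{diag}(1,-1)$. Since $Z\rho_\alpha Z=\rho_\alpha$, the isometries $V$ and $VZ$ have the same $Q_s(\rho_\alpha)$ and the same outputs for $\rho_\alpha$. Adding the bounds (11) for their tensor powers shows that a single $\phi$, and hence a single encoder, serves both, with $2\theta$ in place of $\theta$.

Construct such an encoder for $\lfloor n/2\rfloor$ uses and budget $\delta/2$. Use it twice in parallel, applying $Z$ to every qubit of the second copy, and send $|0\rangle$ in any remaining use. The off-diagonal entries of $\bar\rho$ cancel. The divergences add, the fidelities multiply, and the total log-dimension is $(1-o(1))L\sqrt{n\delta}$. This gives the lower bound on $C^{\rm diag}_{\rm EG}$.

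### C. Converse Proof

Let $L>0$ be achievable in the class under consideration. Fix $0<\varepsilon<\frac12$ and $\delta>0$, and take corresponding codes for large $n$.

*1) Reliability.* The measurement $\{\Phi,\mathbb 1-\Phi\}$ assigns the weights $1/T$ and $T-1/T$ to the operator $\mathbb 1_R\otimes\tau_{\widehat M}$. Data processing, first under the decoder and then under this measurement, gives

$$
-H(R|B^n)\ge D(\tau_{R\widehat M}\|\mathbb 1_R\otimes\tau_{\widehat M})\ge(1-2\varepsilon)\log T-\log2 . \tag{14}
$$

For an anti-degradable channel, $2H(R|B^n)\ge H(R|B^n)+H(R|W^n)\ge0$. Then (14) keeps $T$ bounded, and all three capacities are zero.

In general, let $E$ be the encoder's environment. The state on $REB^nW^n$ is pure, so

$$
-H(R|B^n)=I_c(\tau_{A^n})-H(E|W^n).
$$

For an isometric encoder, $E$ is trivial. For a degradable channel and any encoder, $2H(E|W^n)\ge H(E|W^n)+H(E|B^n)\ge0$. In either case, (14) and Lemma 3 imply

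$$
(1-2\varepsilon)\log T\le n\alpha\Delta+\delta+\log2,\qquad\text{where }\alpha=\langle1|\bar\rho|1\rangle. \tag{15}
$$

Since $T\to\infty$, this forces $\Delta>0$, and $\alpha>0$ for large $n$.

*2) Covertness.* Write $\bar\rho=|0\rangle\langle0|+\alpha G_z$, where $z$ may depend on $n$. By subadditivity and convexity,

$$
\delta\ge D(\tau_{W^n}\|\omega_0^{\otimes n})\ge nD(\mathcal N^c(\bar\rho)\|\omega_0).
$$

Hence $X=\mathcal N^c(\bar\rho)-\omega_0=\alpha\,\mathcal N^c(G_z)$ tends to zero, and (2) yields

$$
\delta\ge\tfrac12n\alpha^2\kappa(z)\,(1-o(1)). \tag{16}
$$

If $\kappa_*=0$, the claimed upper bound on $C^{\rm iso}_{\rm EG}$ is infinite. Otherwise, $\kappa(z)\ge\kappa_*$ gives $n\alpha\le(1+o(1))\sqrt{2n\delta/\kappa_*}$. Substitute this into (15), divide by $\sqrt{n\delta}$, and let $n\to\infty$ and then $\varepsilon\to0$. We obtain $L\le\Delta/\sqrt{\kappa_*/2}$.

For diagonal codes, $z=0$ in (16). The same calculation then applies with $\chi^2(\omega_1\|\omega_0)$ in place of $\kappa_*$. This proves Theorem 1. ∎

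## V. Summary and Discussion

The argument is short because the idle output on $BW$ is pure. This makes $K|0\rangle$ vanish in Lemma 3, which identifies $\Delta$ as the coherent information per excitation. It also gives $q(0,s)=1$, so the error term in (13) carries a factor of $\alpha$. An ordinary decoupling estimate is therefore accurate on the scale $n\alpha\sim\sqrt n$.

Formula (1) omits two resources. Coherence between $|0\rangle$ and $|1\rangle$ can reduce Willie's divergence without changing the coherent information to first order. A non-isometric encoder can make $H(E|W^n)$ negative. We do not determine the unrestricted capacity for general channels that are neither degradable nor anti-degradable. By Theorem 2(b), neither expression in (7) gives it in general.

## Supplementary Material

### S.1. Proof of Theorem 2(b)

Alice uses one block to send a random index covertly. The index tells Bob which positions of a second block carry a quantum code.

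*1) Channel.* Take the flagged mixture of three excitation channels with

$$
(p_i)=\tfrac1{14}(9,4,1),\qquad(\gamma_i)=\big(\tfrac13,\tfrac{16}{17},\tfrac1{129}\big).
$$

It satisfies (5). The ratios $r_i=(1-\gamma_i)/\gamma_i$ are $2$, $2^{-4}$, and $2^7$, so $\Delta=\sum_ip_i\log r_i=0$. Both expressions in (7) vanish.

For the inputs $\rho_t=\operatorname{diag}(1-t,t)$, both marginal outputs are diagonal. As $t\to0$, (2) gives

$$
D(\mathcal N(\rho_t)\|\sigma_0)-D(\mathcal N^c(\rho_t)\|\omega_0)=\frac{t^2}2\sum_ip_i(r_i-r_i^{-1})+O(t^3).
$$

As $u=1-t\to0$,

$$
I_c(\rho_t)=\sum_ip_i\big[h(u(1-\gamma_i))-h(u\gamma_i)\big]=u\log\frac1u\,\sum_ip_i(1-2\gamma_i)+O(u).
$$

The sums in the two leading terms are $\frac1{14}(\frac{27}2-\frac{255}4+128-\frac1{128})$ and $\frac1{14}(3-\frac{60}{17}+\frac{127}{129})$. Both are positive. We can therefore fix full-rank diagonal inputs $\rho$ and $\rho'$ with

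$$
D_B\equiv D(\mathcal N(\rho)\|\sigma_0)>D_W\equiv D(\mathcal N^c(\rho)\|\omega_0),\qquad I\equiv I_c(\rho')>0 .
$$

Put $\omega=\mathcal N^c(\rho)$, $\omega'=\mathcal N^c(\rho')$, and $D_W'=D(\omega'\|\omega_0)$. Choose $a,b,r>0$ such that

$$
aD_W+bD_W'<r<aD_B,\qquad a^2\chi^2(\omega\|\omega_0)+b^2\chi^2(\omega'\|\omega_0)<2. \tag{S.1}
$$

*2) Classical codebook.* Given $\delta>0$, set $\alpha=a\sqrt{\delta/n}$, $\beta=b\sqrt{\delta/n}$, and $N=\lceil e^{r\sqrt{n\delta}}\rceil$. Draw $N$ independent words, each with two blocks of length $n$. Positions are marked independently, with probability $\alpha$ in the first block and $\beta$ in the second.

For now, let Alice choose a word uniformly and privately. She sends $\rho$ at its marks in the first block, $\rho'$ at its marks in the second, and $|0\rangle$ elsewhere. Bob and Willie each see a classical channel.

We use two standard bounds for $N$ independent codewords drawn from $P_X$. With $\imath=\log(P_{Y|X}/P_Y)$ and $0<s\le1$, the average decoding error $P_e$ and the codebook's average output $\widehat P_Y$ satisfy

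$$
\begin{aligned}
\mathbb E\,P_e&\le\mathbb E\min(1,Ne^{-\imath})\le N^s\,\mathbb E\,e^{-s\imath},\\
\mathbb E\,D(\widehat P_Y\|P_Y)&\le\mathbb E\log(1+e^{\imath}/N)\le s^{-1}N^{-s}\,\mathbb E\,e^{s\imath}.
\end{aligned} \tag{S.2}
$$

The first follows from [20, Th. 17], and the second from Jensen's inequality as in [21].

Consider one letter with marking probability $\alpha$ and full-support outputs $P_0,P_1$. The moment $\mathbb E\,e^{s\imath}$ is smooth near $(\alpha,s)=(0,0)$ and equals $1$ on both axes. Its $s$-derivative at $s=0$ is $I(X;Y)=\alpha D(P_1\|P_0)+O(\alpha^2)$. As in (13),

$$
\mathbb E\,e^{\pm s\imath}=1\pm\alpha s\big(D(P_1\|P_0)+O(\alpha+s)\big).
$$

Apply the first bound in (S.2) to Bob's first block, and the second to Willie's two blocks together. By (S.1), both are $e^{-\Omega(\sqrt n)}$ for a small fixed $s$.

Call a word *light* if its second block has fewer than $n\beta/2$ marks. By Chernoff's bound, this has probability at most $e^{-n\beta/8}$. Adding the three expectations, we find one codebook for which Bob's error, the fraction of light words, and the divergence of Willie's state from

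$$
\widetilde\omega_n=\big((1-\alpha)\omega_0+\alpha\omega\big)^{\otimes n}\otimes\big((1-\beta)\omega_0+\beta\omega'\big)^{\otimes n}
$$

are all $e^{-\Omega(\sqrt n)}$.

*3) Quantum code.* Let $T=\lceil e^{n\beta I/4}\rceil$. Fix $s'\in(0,1]$ with $Q_{s'}(\rho')\le e^{-3s'I/4}$. For $n\beta/2\le w\le n$ and large $n$, Lemma 4 applied to $\rho'^{\otimes w}$ gives a code of dimension $T$ with

$$
\theta\le s'^{-1}(n+1)^{s'\dim W}\,T^{s'}e^{-3s'n\beta I/8}=e^{-\Omega(\sqrt n)} .
$$

If the chosen word has $w\ge n\beta/2$ marks in its second block, Alice now encodes $M$ into those positions with this code. If the word is light, she discards $M$ and sends $\rho'$ as before. Bob identifies the word from the first block and applies the corresponding decoder. The fidelity is $1-e^{-\Omega(\sqrt n)}$.

By Lemma 4, this substitution changes Willie's state by $e^{-\Omega(\sqrt n)}$ in trace distance. His state is therefore still within $e^{-\Omega(\sqrt n)}$ of $\widetilde\omega_n$. By (4), (2), and (S.1),

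$$
D(\tau_{W^{2n}}\|\omega_0^{\otimes2n})\;\longrightarrow\;\frac\delta2\big[a^2\chi^2(\omega\|\omega_0)+b^2\chi^2(\omega'\|\omega_0)\big]<\delta .
$$

One idle use handles odd blocklengths. Since $b$ and $I$ do not depend on $\varepsilon$ or $\delta$, we conclude that $C_{\rm EG}\ge bI/(4\sqrt2)>0$. ∎
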